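# The Oracles That Merge Uniform Inductive Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniform learner receives a description of a class of recursive functions and has to identify the members of that class. Zilles showed that two such learners cannot always be merged into one. She also showed that learners with $k_1$ and $k_2$ mind changes can be merged with $k_1+k_2+1$ mind changes, if the hypothesis space may be chosen freely for each description. Here the strength of these limits is measured by giving the merged learner an oracle, while the given learners and all hypothesis spaces remain computable. The bound $k_1+k_2+1$ turns out to be optimal, even for finite classes, and an oracle lowers it iff it computes $\emptyset''$. The main result concerns identification in the limit of arbitrary, possibly infinite, classes in freely chosen hypothesis spaces. An oracle merges any two such learners iff it is high, or both high$_2$ and of PA degree. Every such oracle already yields a single learner for all descriptions of learnable classes. For prescribed hypothesis spaces exactly the high oracles suffice.

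## 1 Introduction

In Gold's model [5] a learner reads the values of a recursive function and has to converge to a program for it. The learnable classes are not closed under union, cf. [2]. In uniform learning one strategy has to solve many learning problems, each given by a description, and the question about unions arises again: can two strategies for two sets of descriptions be replaced by one?

Zilles [14] studies this question in three models, see also [15]. The hypothesis space is either chosen freely for each description (suit), or is a fixed acceptable numbering ($\mathrm{suit}_\tau$), or is the numbering described ($\mathrm{suit}_\varphi$). For identification in the limit merging fails in all three models. On the positive side, Theorem 3 of [14] merges learners with $k_1$ and $k_2$ mind changes in the first model, at a cost of $k_1+k_2+1$ mind changes. Corollary 1 of [14] shows that this cost is necessary if $k_2=0$.

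How far can these results be improved? An established way to measure the strength of a negative result is to ask which oracles overcome it. Adleman and Blum [1] proved that exactly the high oracles make all recursive functions identifiable in the limit. The resulting degrees of inferability are investigated in [4, 10]. In the classical model only high oracles overcome the non-union theorem, cf. [10]. Kummer [9] measures non-inclusions between teams of finite learners in this way and obtains the halting problem $K$ and the PA degrees. None of these papers involves descriptions of learning problems.

For merging uniform learners a different class of oracles appears. In the model suit, an oracle $A$ merges any two learners in the limit iff

$$A \text{ is high,}\qquad\text{or}\qquad A \text{ is high}_2 \text{ and of PA degree}$$

(Theorem 5). One fixed pair of description sets witnesses the lower bound. Merging this pair needs the same oracles as learning from *all* descriptions of learnable classes. The pair includes descriptions of infinite classes, and the proof uses them. In the other two models exactly the high oracles suffice (Theorem 4), which is a strictly stronger requirement.

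The results for bounded mind changes (Proposition 1 and Theorems 1–3) are collected in the following table, where $k=k_1+k_2+1$. Each entry is the number of mind changes needed in the worst case to merge two computable learners of the respective model with the help of $A$.

| oracle $A$ | suit | $\mathrm{suit}_\tau$ | $\mathrm{suit}_\varphi$ |
|---|---|---|---|
| $K'\le_T A$ | $\le\max(k_1,k_2)$ | $\le\max(k_1,k_2)$ | $\le\max(k_1,k_2)$ |
| $K\le_T A$, $K'\not\le_T A$ | $k$ | $k$ | $k$ |
| $K\not\le_T A$, $A'$ PA over $K$ | $k$ | between $k+1$ and $2k$ | finite, but unbounded |
| $A'$ not PA over $K$ | $k$ | between $k+1$ and $2k$ | no learning in the limit |

So the bound of [14] is optimal for all $k_1,k_2$, and saving a single mind change requires $K'$. The two entries "between $k+1$ and $2k$" are not determined exactly here, unless $k_1=k_2=0$.

## 2 Preliminaries

Standard recursion theory, including the limit lemma and Post's theorem, is used as in [13]. $\mathcal P^n$ denotes the $n$-place partial-recursive functions and $\mathcal R$ the one-place total ones. Acceptable numberings $\varphi\in\mathcal P^3$ and $\tau\in\mathcal P^2$ are fixed. The number of steps in the computation of $\tau_p(x)$ is $\Phi_p(x)$, with the convention $\tau_p(x)\le\Phi_p(x)$.

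Finite sequences are identified with their codes, and $f[n]=(f(0),\dots,f(n))$. The functions $\sigma0^\infty$ of finite support form the class FS. The *stem* of such a function is the shortest $\sigma$ representing it in this way.

A set $A$ is *high* if $K'\le_T A'$, and *high$_2$* if $K''\le_T A''$. It is *of PA degree* if any two disjoint r.e. sets are separated by an $A$-recursive set. It is *PA over $K$* if the same holds for any two disjoint $K$-r.e. sets. Two classical theorems are needed.

**Fact 1** (Martin [11]). *$A$ is not high iff for every total $A$-recursive function $t$ there is an $F\in\mathcal R$ with $F(n)>t(n)$ for infinitely many $n$.*

**Fact 2** (Jockusch [6]). *There is a uniformly $A$-recursive sequence of sets in which every recursive set occurs iff $A$ is high or of PA degree.*

The inference criteria are those of [5] and [3].

**Definition 1.** *Let $\psi\in\mathcal P^2$. A learner $M$ $\mathrm{EX}$-identifies $f$ with respect to $\psi$ iff all values $M(f[n])$ are defined and converge to some $j$ with $\psi_j=f$. For $\mathrm{EX}_m$-identification $M$ may start with outputs "?", but after its first number it may change its output at most $m$ times. A class belongs to $\mathrm{EX}$ iff one partial-recursive learner $\mathrm{EX}$-identifies all its members with respect to one $\psi\in\mathcal P^2$.*

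## 3 Uniform Learning with Oracles

As in [14], a number $b$ describes its *recursive core* $\mathcal R_b=\{\varphi^b_i\mid i\in\mathbb N\}\cap\mathcal R$.

**Definition 2.** *Let $I$ be $\mathrm{EX}$ or $\mathrm{EX}_m$. A set $B\subseteq\mathbb N$ belongs to $\mathrm{suit}^A(I)$ iff there is a partial $A$-recursive $S$ such that for each $b\in B$ there is a $\psi\in\mathcal P^2$ with respect to which $\lambda\sigma.S(b,\sigma)$ $I$-identifies every $f\in\mathcal R_b$. Requiring $\psi=\tau$ or $\psi=\varphi^b$ defines $\mathrm{suit}^A_\tau(I)$ and $\mathrm{suit}^A_\varphi(I)$, respectively. For $A=\emptyset$ the superscript is dropped.*

Thus $\mathrm{suit}(I)$ is the class $\mathrm{suit}(I,I)$ of [14], and $\mathrm{suit}^A_\varphi(I)\subseteq\mathrm{suit}^A_\tau(I)\subseteq\mathrm{suit}^A(I)$. Hypotheses never have access to the oracle.

All learners are assumed to be total. This is achieved by returning the output for the longest initial segment on which the original learner has finished, on all nonempty prefixes, within $|\sigma|$ steps. An $\mathrm{EX}_m$-learner is moreover assumed to respect its bound on *every* input, since further changes can be suppressed.

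The classical diagonalizations watch the learner they have to defeat. A computable construction cannot watch a learner with an oracle. The three lemmas below replace this ability. The first one provides descriptions.

**Lemma 1.**
1. *Let $P$ be a $\Pi_2$ relation and $\theta\in\mathcal P^3$. There is a recursive function $b$ such that $\varphi_i^{b(z)}=\theta^z_i$ if $P(z,i)$ holds, and $\varphi^{b(z)}_i$ has finite domain otherwise.*
2. *Let $Q$ be a $\Sigma_3$ relation. There is a recursive function $b$ with $\mathcal R_{b(z)}=\{\tau_p\mid Q(z,p)\}\cap\mathcal R$.*

*Proof.* Write $P(z,i)$ as $\forall x\exists y\,P_0(z,i,x,y)$ with $P_0$ recursive. On input $n$, the function $\varphi_i^{b(z)}$ searches for witnesses $y$ for all $x\le n$ and then computes $\theta^z_i(n)$. For the second claim write $Q(z,p)$ as $\exists w\,P(z,\langle p,w\rangle)$ with $P\in\Pi_2$, and let $\theta^z_{\langle p,w\rangle}=\tau_p$. □

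The constructions are driven by clocks. A *clock* with parameter $z$ is a finite or infinite sequence $z=s^z_0<s^z_1<\dots$; the superscript is often omitted. *Round $j$* exists if $s_j$ is defined, and it is the *last* round if $s_{j+1}$ is undefined. A family of clocks is $Y$-recursive if the relation "$s^z_j$ is defined and equals $s$" is $Y$-recursive.

A *scale* is a total increasing function $t$ with $t(s)>s$ for all $s$. Round $j$ is *$t$-long* if $s_{j+1}$ is defined and exceeds $t(s_j)$. Two kinds of families are used.

- The $Y$-recursive family $H(Y,r)$, for $r\ge1$. Fix a $Y$-recursive enumeration of $Y'$. For $z=\langle x_1,\dots,x_r\rangle$ and $1\le j\le r$, let $s_j$ be the stage at which $x_j$ enters $Y'$, provided this happens and $s_{j-1}$ is defined and smaller. All other $s_j$ with $j\ge1$ are undefined.
- The recursive family $L$, given by $s^z_{j+1}=s^z_j+1+\Phi_z(s^z_j)$.

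The next lemma uses standard domination and counting arguments.

**Lemma 2.** *Let $t$ be an $A$-recursive scale.*
1. *If $Y\le_T A$ and $Y'\not\le_T A$, then for some clock in $H(Y,r)$ all rounds $0,\dots,r-1$ are $t$-long.*
2. *If $A$ is not high, then some clock in $L$ has infinitely many $t$-long rounds.*

*Proof.* 1. Given $n$, let $u_0$ be the largest code of an $r$-tuple of numbers $\le n$, and let $u_{i+1}=t(u_i)$. Call the interval $(u_i,u_{i+1}]$ *hit* if some $x\le n$ enters $Y'$ at a stage in it. Let $c(n)$ be the number of intervals hit.

Assume that $c$ is bounded. Let $c^*=\limsup_n c(n)$, and fix $n_0$ with $c(n)\le c^*$ for all $n\ge n_0$. Given $x$, search with oracle $A$ for $n\ge\max(x,n_0)$ and $i$ such that $c^*$ of the intervals up to $u_i$ are hit. The search succeeds, and no number $\le n$ enters $Y'$ after stage $u_i$. This decides whether $x\in Y'$, a contradiction.

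So for some $n$ there are hit intervals with indices $i_1<\dots<i_{2r}$. Choose $x_j\le n$ entering $Y'$ in the interval with index $i_{2j}$, and let $z=\langle x_1,\dots,x_r\rangle$. Then $s_1>u_1\ge t(z)$, and $s_{j+1}>u_{i_{2j}+2}\ge t(s_j)$ for $1\le j<r$.

2. By Fact 1 there is an increasing $\tau_z\in\mathcal R$ with $\tau_z(n)>t(t(n))$ for infinitely many $n$. The clock $z$ is infinite. For such an $n\ge z$ choose $j$ with $s_j\le n<s_{j+1}$. If round $j$ is not $t$-long, then $s_{j+1}\le t(n)$, and hence $s_{j+2}>\tau_z(n)>t(s_{j+1})$. So round $j$ or round $j+1$ is $t$-long. □

The $A$-r.e. conditions used below assert the existence of certain numbers (lengths and hypotheses) and of certain halting computations. Such a condition *holds below $v$* if these numbers and the step counts can all be chosen less than $v$. This bounded version is decidable in $A$.

**Lemma 3.** *Consider an $A$-recursive family of clocks and an $A$-r.e. condition $E(z,d,j)$ which holds for all $d$ whenever $j$ is the last round of clock $z$. There is an $A$-recursive scale $t$ such that, for every $t$-long round $j$ of any clock $z$ and all $d\le s^z_j$, the condition $E(z,d,j)$ holds below $s^z_{j+1}$.*

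*Proof.* Given $s$, list the finitely many triples $(z,d,j)$ with $d\le s$ and $s^z_j\le s$. For each of them search for $v$ such that $s^z_{j+1}\le v$ or $E(z,d,j)$ holds below $v$. All searches terminate. Let $t(s)$ exceed $s$, all earlier values of $t$ and all numbers $v$ found. In a $t$-long round the first alternative is impossible for $s=s^z_j$. □

So during a long round the learner does whatever it would have to do if that round were the last one. The parameter $d$ is needed only in Lemma 4.

## 4 Merging with a Bounded Number of Mind Changes

Throughout this section $k_1,k_2\in\mathbb N$ and $k=k_1+k_2+1$. The upper bounds without oracles are recalled first. The first is essentially Theorem 3 of [14]. The second is the usual amalgamation technique, cf. [3, 12].

**Proposition 1.**
1. *If $B_\ell\in\mathrm{suit}(\mathrm{EX}_{k_\ell})$ for $\ell=1,2$, then $B_1\cup B_2\in\mathrm{suit}(\mathrm{EX}_k)$.*
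2. *If $B_\ell\in\mathrm{suit}_\tau(\mathrm{EX}_{k_\ell})$ for $\ell=1,2$, then $B_1\cup B_2\in\mathrm{suit}_\tau(\mathrm{EX}_{2k})$.*

*Proof.* Together the two learners issue at most $k+1$ hypotheses. For the first claim return the pair of their current outputs, as soon as it differs from $(?,?)$. For each $b$ the hypothesis space evaluates the component of a learner successful for $b$.

For the second claim keep the set of all hypotheses issued so far, and delete a program once it is seen to compute a wrong value. After the first hypothesis has appeared, return a program which runs the members of the set in parallel and takes the first result. The set changes at most $2k+1$ times. In the end it consists of programs for subfunctions of the target, at least one of them total. □

The first bound is optimal, and it remains so for every oracle that does not compute $K'$.

**Theorem 1.**
1. *There are sets $B_\ell\in\mathrm{suit}_\varphi(\mathrm{EX}_{k_\ell})$, $\ell=1,2$, describing only cores of at most $2^{k+1}$ functions, such that $B_1\cup B_2\in\mathrm{suit}^A(\mathrm{EX}_{k-1})$ implies $K'\le_T A$.*
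2. *If $K'\le_T A$ and $B_\ell\in\mathrm{suit}(\mathrm{EX}_{k_\ell})$ for $\ell=1,2$, then $B_1\cup B_2\in\mathrm{suit}^A_\varphi(\mathrm{EX}_{\max(k_1,k_2)})$.*

*Proof of 1. Definition of $B_1,B_2$.* Let $Y\in\{\emptyset,K\}$ and consider the clocks $H(Y,k)$. For a round $j$ of clock $z$, let $F^z_j$ consist of the $2^{j+1}$ functions which take values in $\{1,2\}$ at $s_0,\dots,s_j$ and are zero elsewhere.

Consider the statement "$\sigma$ is the stem of a member of $F^z_j$, where $j$ is the last round of $z$". Since $\sigma$ determines $j$, this statement is $\Pi_1$ relative to $Y$, hence $\Pi_2$. Lemma 1 yields descriptions $b_Y(z)$ such that $\varphi^{b_Y(z)}_\sigma=\sigma0^\infty$ for these $\sigma$, and no other index is total. For both choices of $Y$, put $b_Y(z)$ into $B_1$ if the last round is at most $k_1$, and into $B_2$ otherwise. *End definition of $B_1,B_2$.*

A learner for $B_1$ issues a hypothesis at each of the first $k_1+1$ nonzero values, namely the segment read so far. A learner for $B_2$ skips these values and does the same at the next $k_2+1$ nonzero values. Hence $B_\ell\in\mathrm{suit}_\varphi(\mathrm{EX}_{k_\ell})$.

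Let $K'\not\le_T A$ and assume that $S$ witnesses $B_1\cup B_2\in\mathrm{suit}^A(\mathrm{EX}_{k-1})$. Take $Y=K$ if $K\le_T A$, and $Y=\emptyset$ otherwise. Then $Y\le_T A$ and $Y'\not\le_T A$. Let $E(z,j)$ state:

> for some $u>s_j$ the outputs $S(b_Y(z),f[u])$, $f\in F^z_j$, are pairwise distinct numbers.

This holds in last rounds, whatever the hypothesis space is. By Lemmas 3 and 2 there is a clock $z$ with last round $k$ such that each $E(z,j)$, $j\le k$, has a witness $u_j$, where $u_j<s_{j+1}$ for $j<k$.

Write $b=b_Y(z)$ and pick any $f_0\in F^z_0$. Given $f_j\in F^z_j$ with $j<k$, two members of $F^z_{j+1}$ agree with $f_j$ below $s_{j+1}$. They receive distinct hypotheses at $u_{j+1}$. So one of them, called $f_{j+1}$, satisfies
$$S(b,f_{j+1}[u_{j+1}])\ne S(b,f_j[u_j]).$$
All $f_j[u_j]$ are initial segments of $f_k\in\mathcal R_b$. Thus $S$ changes its mind at least $k$ times on $f_k$, a contradiction.

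*Proof of 2.* Let $T_1,T_2$ be the given learners. Since they respect their bounds on all inputs, their outputs stabilize on every total function. Call $i\le n$ *admissible* for $(b,f[n])$ if

- $\varphi^b_i$ is total and extends $f[n]$, and
- both $T_1(b,\varphi^b_i[m])$ and $T_2(b,\varphi^b_i[m])$ are constant for $m\ge n$.

This is decidable in $K'$. The new learner starts with "?" and keeps a hypothesis as long as it is admissible. Otherwise it takes the least admissible index, or repeats its previous output if there is none.

Let $b\in B_\ell$ and $f\in\mathcal R_b$. If $i$ is adopted on $f[n]$, then $T_\ell(b,f[n])$ is the final hypothesis of $T_\ell$ on $\varphi^b_i\in\mathcal R_b$, and therefore denotes $\varphi^b_i$. An index is abandoned only if it contradicts the data, so consecutive hypotheses denote different functions. Hence $T_\ell$ changes its mind between any two adoptions, and there are at most $k_\ell$ mind changes. Eventually some index of $f$ is admissible and any fixed wrong index is not. So the final output is a correct index. □

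As the cores are finite, they meet the additional assumption of [14, Theorem 3] that each core is $\mathrm{EX}_m$-learnable, for every $m$. Note also that the part of $B_2$ obtained from $Y=\emptyset$ is r.e. So for $K\not\le_T A$ the bound $k$ is optimal even if one of the two sets is r.e. For $k_1=k_2=m$ this raises the lower bound of [14, Theorem 4] from $m+1$ to $2m+1$, at the price of larger finite cores.

The next theorem determines when the bound $k$ carries over to prescribed hypothesis spaces. Let
$$D_i=\{b\mid \mathcal R_b=\{0^\infty\}\text{ and }\varphi^b_i=0^\infty\},\qquad i\in\{0,1\}.$$
Both sets belong to $\mathrm{suit}_\varphi(\mathrm{EX}_0)$.

**Theorem 2.** *For all $k_1,k_2$ and $A$ the following are equivalent.*
1. *$K\le_T A$.*
2. *Any $B_\ell\in\mathrm{suit}_\tau(\mathrm{EX}_{k_\ell})$, $\ell=1,2$, satisfy $B_1\cup B_2\in\mathrm{suit}^A_\tau(\mathrm{EX}_k)$.*
3. *Any $B_\ell\in\mathrm{suit}_\varphi(\mathrm{EX}_{k_\ell})$, $\ell=1,2$, satisfy $B_1\cup B_2\in\mathrm{suit}^A_\varphi(\mathrm{EX}_k)$.*
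4. *$D_0\cup D_1\in\mathrm{suit}^A_\varphi(\mathrm{EX}_m)$ for some $m$.*

*Proof of $1\Rightarrow2$ and $1\Rightarrow3$.* The oracle $K$ decides whether a hypothesis is defined and correct on all data read. The merged learner keeps its hypothesis while this is so. Otherwise it adopts a hypothesis with this property among those issued so far by the given learners, if there is one. None of the at most $k+1$ candidates is adopted twice, and the last one adopted is correct.

The implication $3\Rightarrow4$ is immediate.

*Proof of $4\Rightarrow1$.* Let $S$ be a learner as in 4 and assume $K\not\le_T A$. For the clocks $H(\emptyset,m+1)$, Lemma 1 gives descriptions $b(z)\in D_0\cup D_1$ whose only total index is the parity of the last round. Let $E(z,j)$ state that $S(b(z),0^u)=j\bmod 2$ for some $u>s_j$. By Lemmas 3 and 2 some clock has witnesses $u_0<s_1<u_1<\dots<s_{m+1}<u_{m+1}$. This gives $m+1$ mind changes on $0^\infty$, a contradiction.

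*Proof of $2\Rightarrow1$.* The idea is to use up all hypotheses of the merged learner while one program of the first learner can still be completed.

*Definition of $B_1,B_2$.* Let $N=k+1$ and use the clocks $H(\emptyset,N+1)$. Let $\sigma_0=(z)$. If $j<N$ and $s_{j+1}$ is defined, let $w_j$ be the least positive integer outside
$$\{\tau_p(|\sigma_j|)\mid p\le s_j,\ \Phi_p(|\sigma_j|)\le s_{j+1}\},$$
and put $\sigma_{j+1}=\sigma_jw_j0^{s_{j+1}}$. Note that $w_j\le s_j+2$. By Lemma 1 there are descriptions $b(z)$ such that, with $j$ the last round of $z$,
$$\mathcal R_{b(z)}=\begin{cases}\{\sigma_jw0^\infty\mid 1\le w\le s_j+2\}&\text{if } j<N,\\ \{\sigma_N0^\infty\}&\text{if } j=N,\\ \{\sigma_N10^\infty\}&\text{if } j=N+1.\end{cases}$$
Put $b(z)$ into $B_2$ if $k_1<j\le N$, and into $B_1$ otherwise. *End definition of $B_1,B_2$.*

*Property 1.* $B_\ell\in\mathrm{suit}_\tau(\mathrm{EX}_{k_\ell})$.

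Only nonzero values after position 0 are counted. Functions in cores described by $B_2$ have between $k_1+2$ and $N$ of them. At each nonzero value from number $k_1+2$ on, the learner conjectures the data followed by zeros. This takes at most $k_2+1$ hypotheses.

The learner for $B_1$ does the same at the first $k_1$ nonzero values. At the next one, having read a segment $\beta$ with $\beta(0)=z$, it issues the following final program:

> On input $n$, test whether $s_{k_1+1}$ is defined and at most $n$. If not, return $(\beta0^\infty)(n)$. If so, wait until $s_{N+1}$ is defined and return $(\sigma_N10^\infty)(n)$.

If $j<k_1$, this program is not needed. If $j=k_1$, it computes $\beta0^\infty$. If $j=N+1$, it computes $\sigma_N10^\infty$, because $\beta0^{s_{k_1+1}}=\sigma_{k_1+1}$ is an initial segment of $\sigma_N$.

*Property 2.* If $K\not\le_T A$, then $B_1\cup B_2\notin\mathrm{suit}^A_\tau(\mathrm{EX}_k)$.

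Assume that $S$ is a successful learner. Define $E(z,j)$ as follows.

- For $j<N$: for each $w$ with $1\le w\le s_j+2$ there are $u,p$ with $S(b(z),\sigma_jw0^u)=p$ and $\tau_p(|\sigma_j|)=w$.
- For $j=N$: there are $u,p$ with $S(b(z),\sigma_N0^u)=p$ and $\tau_p(|\sigma_N|)=0$.
- For $j=N+1$ the condition is true.

These conditions hold in last rounds. By Lemmas 3 and 2 there is a clock $z$ with last round $N+1$ such that $E(z,j)$ holds below $s_{j+1}$ for all $j\le N$.

For $j<N$ let $p_j<s_{j+1}$ be the hypothesis provided for $w=w_j$. It is issued on a proper extension of $\sigma_j$ contained in $\sigma_{j+1}$. The choice of $w_j$ forces $p_j>s_j$. Hence $p_0<p_1<\dots<p_{N-1}$, so $S$ has spent all $k$ mind changes on $\sigma_N$ and returns $p_{N-1}$ on every extension. Now $E(z,N)$ gives $\tau_{p_{N-1}}(|\sigma_N|)=0$. So $S$ fails on $\sigma_N10^\infty\in\mathcal R_{b(z)}$. □

If the merged learner only has to converge, weaker oracles suffice in the model $\mathrm{suit}_\varphi$. They form a class known from the work of Jockusch and Stephan [8] on cohesive sets.

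**Theorem 3.** *For all $k_1,k_2$ and $A$ the following are equivalent.*
1. *$A'$ is PA over $K$.*
2. *Any $B_\ell\in\mathrm{suit}_\varphi(\mathrm{EX}_{k_\ell})$, $\ell=1,2$, satisfy $B_1\cup B_2\in\mathrm{suit}^A_\varphi(\mathrm{EX})$.*
3. *$D_0\cup D_1\in\mathrm{suit}^A_\varphi(\mathrm{EX})$.*

*Proof.* $1\Rightarrow2$. Let $\delta(b,j)\in\mathbb N\cup\{\infty\}$ be the least argument on which $\varphi^b_j$ is undefined. The conditions $\delta(b,j_1)<\delta(b,j_2)$ and $\delta(b,j_2)<\delta(b,j_1)$ define disjoint $K$-r.e. sets of triples. A separating set gives an $A'$-recursive function which selects one of $j_1,j_2$, and which selects a total index whenever at least one is total. By the limit lemma it has an $A$-recursive approximation.

The merged learner inspects the current outputs $j_1,j_2$ of the given learners on $(b,f[n])$. It discards an output if it is "?" or is seen within $n$ steps to contradict $f[n]$. If none remains it returns 0, and if one remains it returns that one. Otherwise it follows the $n$-th approximation of the selection. Both outputs stabilize. Those remaining in the limit denote subfunctions of $f$, and one of them denotes $f$. So the learner converges to an index of $f$.

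$2\Rightarrow3$ is immediate.

$3\Rightarrow1$. Let $P_0,P_1$ be disjoint $K$-r.e. sets. By Lemma 1 there are descriptions $b(x)\in D_0\cup D_1$ whose total indices are exactly those $i\in\{0,1\}$ with $x\notin P_i$. For a successful learner $S$, the set $\{x\mid\lim_nS(b(x),0^n)=1\}$ is $A'$-recursive, contains $P_0$ and is disjoint from $P_1$. □

## 5 Merging Learners in the Limit

Without a bound on mind changes, a learner may diverge on descriptions it was not designed for. The lower bounds for this case use a sparse form of the non-union theorem. For the classical counterexample the need for high oracles goes back to [10]. What matters here is a counterexample with only *one* function for each first value.

**Lemma 4.** *There are recursive functions $f_e$ with $f_e(0)=e$ ($e\in\mathbb N$), a $\Pi_2$ set $G$ and a numbering $h\in\mathcal P^2$ with the following properties.*
1. *If $e\in G$, then $f_e=h_e$. If $e\notin G$, then $h_e$ has finite domain and $f_e\in\mathrm{FS}$. The relation "$e\notin G$ and $\sigma$ is the stem of $f_e$" is $K$-recursive.*
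2. *If an $A$-recursive learner converges on all $f_e$ with $e\in G$, and $\mathrm{EX}$-identifies all $f_e$ with $e\notin G$ with respect to $\tau$, then $A$ is high.*

*Proof. Definition of $f_e$, $G$ and $h$.* Let $e=\langle z,d\rangle$ and use the clock $z$ of the family $L$. The number $d$ controls how fast programs are taken into account. Let $m_d(j)$ be the largest $m\le j$ such that $\Phi_d(i)\le j$ for all $i<m$. Start with $\sigma_0=(e)$.

*Round $j$.* A program $p$ is *watched* if $p<m_d(j)$ and $p$ has not been cancelled in an earlier round.

- If $s_{j+1}$ is defined, cancel all watched $p$ with $\Phi_p(|\sigma_j|)\le s_{j+1}$. Let $w$ be the least positive integer different from their values $\tau_p(|\sigma_j|)$, and put $\sigma_{j+1}=\sigma_jw0^{s_{j+1}}$. The round is *quiet* if nothing is cancelled. In that case $w=1$.
- If $j$ is the last round, let $w$ be the least positive integer different from all defined values $\tau_p(|\sigma_j|)$ of watched programs. Put $f_e=\sigma_jw0^\infty$.

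Let $h_e$ be the union of all $\sigma_j$ which are defined. Let $e\in G$ iff the clock is infinite, and in that case put $f_e=h_e$. *End definition of $f_e$, $G$ and $h$.*

*Property 1.* Only the last statement needs a reason. If $\sigma$ is the stem in question, then the last round $j$ is less than $|\sigma|$. The oracle $K$ decides whether a given round is the last one, and then computes $w$.

*Property 2.* Let $M$ be such a learner and assume that $A$ is not high. Let $E(z,d,j)$ state:

> some program watched in round $j$ halts on $|\sigma_j|$, or $M(\sigma_j10^u)\ge m_d(j)$ for some $u$.

Suppose that $j$ is the last round and the first alternative fails. Then $f_e=\sigma_j10^\infty$. No $p<m_d(j)$ computes $f_e$, since cancelled programs contradict $\sigma_j$ and watched programs are undefined at $|\sigma_j|$. As $M$ identifies $f_e$, the second alternative holds. Thus Lemma 3 applies and gives a scale $t$.

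By Lemma 2 fix a clock $z$ with infinitely many $t$-long rounds. These rounds do not depend on $d$. Let $r(i)$ be the least number such that $2i$ of the rounds $j\le r(i)$ are $t$-long. The function $r$ is total and $A$-recursive. By Fact 1 fix $d$ such that $\tau_d$ is total and $\tau_d(i)>r(i)$ for infinitely many $i$. Let $e=\langle z,d\rangle$, so $e\in G$.

For each such $i$ and all $j\le r(i)$ one has $\Phi_d(i)>j$, and therefore $m_d(j)\le i$. Each program is cancelled at most once, so at most $i$ of these rounds are not quiet. At least $i$ of them are thus both $t$-long and quiet. Consequently infinitely many rounds are both $t$-long and quiet.

Let $j$ be such a round with $s_j\ge d$. Then $E(z,d,j)$ holds below $s_{j+1}$. The first alternative would cause a cancellation, so $M(\sigma_j10^u)\ge m_d(j)$ for some $u<s_{j+1}$. Since the round is quiet, $\sigma_j10^u$ is an initial segment of $f_e$. As $\tau_d$ is total, $m_d(j)$ tends to infinity. Hence $M$ diverges on $f_e$, a contradiction. □

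For prescribed hypothesis spaces this settles the problem.

**Theorem 4.**
1. *If $A$ is high, then $\mathbb N\in\mathrm{suit}^A_\varphi(\mathrm{EX})$.*
2. *There are $B_1\in\mathrm{suit}_\varphi(\mathrm{EX}_0)$ and $B_2\in\mathrm{suit}_\varphi(\mathrm{EX})$, describing only singleton cores, such that $B_1\cup B_2\in\mathrm{suit}^A_\tau(\mathrm{EX})$ implies that $A$ is high.*

*Proof.* The first claim follows as in [1]. Totality of $\varphi^b_i$ has an $A$-recursive approximation. On $f[n]$ return the least $i\le n$ which is currently believed to be total and is not seen within $n$ steps to contradict $f[n]$; return 0 if there is none. For $f\in\mathcal R_b$ this converges to the least $\varphi^b$-index of $f$.

For the second claim, Lemmas 1 and 4 give descriptions $b(e)$ with $\varphi^{b(e)}_0=h_e$, with $\varphi^{b(e)}_{\sigma+1}=\sigma0^\infty$ if $e\notin G$ and $\sigma$ is the stem of $f_e$, and with no further total functions. Then $\mathcal R_{b(e)}=\{f_e\}$. The set $B_1=\{b(e)\mid e\in G\}$ is learned by the constant 0. The set $B_2=\{b(e)\mid e\notin G\}$ is learned by returning 1 plus the code of the data without trailing zeros. If $S$ learns the union with respect to $\tau$, then Lemma 4 applies to $\lambda\sigma.S(b(\sigma(0)),\sigma)$. □

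With freely chosen hypothesis spaces, finitely many functions of each core can be built into the hypothesis space. The learner still has to converge to distinct hypotheses on distinct functions, but it only has to do real work on *almost all* of them. The proof below uses a PA oracle for the first task and a high$_2$ oracle for the second. It also shows that a non-high oracle needs both properties.

The hard pair is a uniform version of the classes in [2]:
$$C_1=\{b\mid \exists\psi\in\mathcal P^2\ \forall f\in\mathcal R_b\ [\psi_{f(0)}=f]\},\qquad C_2=\{b\mid\mathcal R_b\subseteq\mathrm{FS}\}.$$
Returning $f(0)$ shows $C_1\in\mathrm{suit}(\mathrm{EX}_0)$. Conjecturing the data followed by zeros, with a program depending only on the stem, shows $C_2\in\mathrm{suit}_\tau(\mathrm{EX})$.

**Theorem 5.** *For every set $A$ the following are equivalent.*
1. *$A$ is high, or $A$ is both high$_2$ and of PA degree.*
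2. *$\{b\mid\mathcal R_b\in\mathrm{EX}\}\in\mathrm{suit}^A(\mathrm{EX})$.*
3. *Any $B_1,B_2\in\mathrm{suit}(\mathrm{EX})$ satisfy $B_1\cup B_2\in\mathrm{suit}^A(\mathrm{EX})$.*
4. *$C_1\cup C_2\in\mathrm{suit}^A(\mathrm{EX})$.*

*Proof.* The implications $2\Rightarrow3\Rightarrow4$ are immediate.

*Proof of $1\Rightarrow2$.* For high $A$ use Theorem 4. So let $A$ be high$_2$ and of PA degree.

Let $(X_i)$ be a sequence as in Fact 2, each set being read as an infinite binary string. Let $\iota(f[n])$ be the least $i$ such that $X_i$ begins with $0^{f(0)}1\cdots0^{f(n)}1$. The function $\iota$ is total and $A$-recursive. For $f\in\mathcal R$ the values $\iota(f[n])$ converge to the least $i$ with $X_i=0^{f(0)}10^{f(1)}1\cdots$. This limit $\iota(f)$ is one-to-one on $\mathcal R$.

Let $(M_\ell)$ be an effective list of total recursive learners such that each class in EX is identified by one of them with respect to $\tau$. The statement "$M_\ell$ converges on every $f\in\mathcal R_b$" is $\Pi_3$. Since $K''\le_T A''$, it is $\Sigma_3$ relative to $A$. So there is an $A$-recursive relation $Q$ with
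$$M_\ell\text{ converges on every }f\in\mathcal R_b\iff\exists u\,\exists^\infty v\ Q(b,\ell,u,v).\tag{1}$$

*Definition of $S$.* On input $(b,f[n])$ let $i=\iota(f[n])$. Find the largest $m$ with $1\le m\le n$ for which there are $\ell,u\le i$ and $v$ with
$$M_\ell(f[m])\ne M_\ell(f[m-1]),\qquad m\le v\le n,\qquad Q(b,\ell,u,v).$$
If there is none, let $m=0$. Return $\langle i,f[m]\rangle$. *End definition of $S$.*

*Claim 1.* $S$ converges on every $f\in\mathcal R_b$.

Once $i$ has reached $\iota(f)$, the number $m$ does not decrease. Consider one of the finitely many pairs $\ell,u\le\iota(f)$. If $Q(b,\ell,u,v)$ holds for only finitely many $v$, the pair contributes only finitely many values $m$. Otherwise $M_\ell$ converges on $f$ by (1), with the same consequence. So $m$ converges to some $m_f$.

*Claim 2.* If $\mathcal R_b\in\mathrm{EX}$, the limits are correct with respect to some $\psi\in\mathcal P^2$.

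Choose $\ell$ such that $M_\ell$ identifies $\mathcal R_b$, and choose a witness $u$ for (1). Let $i_0=\max(\ell,u)$. If $f\in\mathcal R_b$ and $\iota(f)\ge i_0$, then $m_f$ is at least the position of every mind change of $M_\ell$ on $f$. Hence $M_\ell(f[m_f])$ is a $\tau$-index of $f$.

For $i\ge i_0$ put $\psi_{\langle i,\sigma\rangle}=\tau_{M_\ell(\sigma)}$. For $i<i_0$ let $\psi_{\langle i,\sigma\rangle}$ be the unique $f\in\mathcal R_b$ with $\iota(f)=i$, or the empty function if there is none. The second clause involves only finitely many recursive functions. So $\psi$ is partial-recursive, and Claim 2 follows.

*Proof of $4\Rightarrow1$.* Let $S$ witness 4 and assume that $A$ is not high.

*Claim 3.* $A$ is of PA degree.

Use the clocks $L$. Call $e=\langle z,x\rangle$ *regular* if clock $z$ is infinite and $\tau_x$ is total with values in $\{0,1\}$. This is a $\Pi_2$ property. For regular $e$ let $g_e(s^z_j)=\tau_x(j)$ for all $j$, and let $g_e$ be zero elsewhere. By Lemma 1 there are descriptions $b(e)$ with
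$$\mathcal R_{b(e)}=\{g_e\}\ \text{ if $e$ is regular,}\qquad\mathcal R_{b(e)}=\mathrm{FS}\ \text{ otherwise.}$$
They belong to $C_1$ in the first case and to $C_2$ in the second.

Say that $u>n$ *separates* $(e,n)$ if the map $\sigma\mapsto S(b(e),(\sigma0^\infty)[u])$ is one-to-one on $\{0,1\}^{n+1}$. If $e$ is not regular, all large $u$ separate $(e,n)$. If $e$ is regular, $\tau_x$ is total. Hence there is an $A$-recursive scale $t$ such that for all $e=\langle z,x\rangle\le n$
$$\Phi_x(i)\le t(n)\text{ for all }i\le n,\quad\text{or}\quad\text{some }u\le t(n)\text{ separates }(e,n).\tag{2}$$
By Lemma 2 fix a clock $z$ with infinitely many $t$-long rounds.

For $x,q,m\in\mathbb N$ compute $X_{x,q,m}(i)$ as follows. Let $e=\langle z,x\rangle$. Find the first $t$-long round $j\ge\max(i,m,e)$, and put $n=s_j$, so that $n\ge j$.

- If $\Phi_x(i)\le t(n)$, return $\min(\tau_x(i),1)$.
- Otherwise take the least $u\le t(n)$ separating $(e,n)$, which exists by (2). At most one $\sigma\in\{0,1\}^{n+1}$ satisfies $S(b(e),(\sigma0^\infty)[u])=q$. Return $\sigma(s_i)$ if there is such a $\sigma$, and 0 if not.

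These sets are uniformly $A$-recursive. Now let $\tau_x$ be the characteristic function of a recursive set, so that $e$ is regular. Choose $q,m$ with $S(b(e),g_e[u])=q$ for all $u\ge m$. In the first case the value returned is $\tau_x(i)$. In the second case $m\le s_j=n<u\le t(n)<s_{j+1}$, so $g_e[u]$ consists of $g_e[n]$ followed by zeros. Therefore $\sigma=g_e[n]$, and the value returned is $g_e(s_i)=\tau_x(i)$.

So every recursive set occurs in the sequence. As $A$ is not high, Fact 2 proves Claim 3.

*Claim 4.* $A$ is high$_2$.

Take $f_e$, $G$ and $h$ from Lemma 4, and fix a $K'$-recursive enumeration $K''_0\subseteq K''_1\subseteq\cdots$ of $K''$. The oracle $K'$ decides $G$ and computes a $\tau$-index of $f_e$ from $e$. So Lemma 1 gives descriptions $b(x)$ with
$$\mathcal R_{b(x)}=\{f_e\mid e\notin G,\ x\notin K''_e\}\ \cup\ \{f_e\mid e\in G,\ x\in K''\}.$$

*Case (i).* $x\in K''$. The core consists of all $h_e$ with $e\in G$ and finitely many further functions $f_e$. Since $f_e(0)=e$, changing $h$ at finitely many indices shows $b(x)\in C_1$. Hence $\lambda\sigma.S(b(x),\sigma)$ converges on all $h_e$ with $e\in G$.

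*Case (ii).* $x\notin K''$. The core is $\{f_e\mid e\notin G\}$, so $b(x)\in C_2$. Compose $\lambda\sigma.S(b(x),\sigma)$ with a recursive translation of its hypothesis space into $\tau$. The resulting $A$-recursive learner identifies all $f_e$ with $e\notin G$. As $A$ is not high, by Lemma 4 it diverges on some $h_e$ with $e\in G$. Then so does $\lambda\sigma.S(b(x),\sigma)$.

For $e\notin G$ the function $h_e$ has finite domain. The two cases therefore give
$$x\in K''\iff\forall e\,\exists m\,\forall n\ge m\ \big[\,h_e[n+1]\text{ is defined}\ \Rightarrow\ S(b(x),h_e[n])=S(b(x),h_e[n+1])\,\big].$$
So the $\Sigma_3$ set $K''$ is also $\Pi_3$ relative to $A$. By Post's theorem $K''\le_T A''$. This proves Claim 4 and the theorem. □

The condition in Theorem 5 does not collapse to any of its ingredients.

**Corollary 1.** *Some oracle merges any two sets from $\mathrm{suit}(\mathrm{EX})$ within $\mathrm{suit}^A(\mathrm{EX})$, but does not merge all pairs from $\mathrm{suit}_\tau(\mathrm{EX})$ within $\mathrm{suit}^A_\tau(\mathrm{EX})$. Neither being of PA degree nor being high$_2$ alone implies $C_1\cup C_2\in\mathrm{suit}^A(\mathrm{EX})$.*

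*Proof.* By the low basis theorem [7] there is a low set $P$ of PA degree, and $P$ is not high$_2$. There is also an r.e. set which is high$_2$ but not high, cf. [13]. It is not of PA degree, because r.e. sets of PA degree are Turing complete. Theorem 5 now gives the second statement.

Relativizing the existence of this r.e. set to $P$ yields $A\ge_T P$ with $K''\equiv_T P'''\le_T A''$ and $K'\equiv_T P''\not\le_T A'$. This $A$ is high$_2$, of PA degree and not high. The first statement follows from Theorems 4 and 5. □

The results above cover the criteria EX and $\mathrm{EX}_m$. Consistent and behaviourally correct learning, which are also considered in [14], are not treated. The exact cost of merging with respect to $\tau$ for oracles not computing $K$ is left open.

## References

1. Adleman, L. M.; Blum, M.; *Inductive Inference and Unsolvability*, Journal of Symbolic Logic 56, 891–900 (1991).
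2. Barzdin, J.; *Two Theorems on the Limiting Synthesis of Functions*, Theory of Algorithms and Programs, Latvian State University, Riga 210, 82–88 (1974) (in Russian).
3. Case, J.; Smith, C.; *Comparison of Identification Criteria for Machine Inductive Inference*, Theoretical Computer Science 25, 193–220 (1983).
4. Fortnow, L.; Gasarch, W.; Jain, S.; Kinber, E.; Kummer, M.; Kurtz, S.; Pleszkoch, M.; Slaman, T.; Solovay, R.; Stephan, F.; *Extremes in the Degrees of Inferability*, Annals of Pure and Applied Logic 66, 231–276 (1994).
5. Gold, E. M.; *Language Identification in the Limit*, Information and Control 10, 447–474 (1967).
6. Jockusch, C. G.; *Degrees in Which the Recursive Sets Are Uniformly Recursive*, Canadian Journal of Mathematics 24, 1092–1099 (1972).
7. Jockusch, C. G.; Soare, R. I.; *$\Pi^0_1$ Classes and Degrees of Theories*, Transactions of the American Mathematical Society 173, 33–56 (1972).
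8. Jockusch, C. G.; Stephan, F.; *A Cohesive Set Which Is Not High*, Mathematical Logic Quarterly 39, 515–530 (1993); correction ibid. 43, 569 (1997).
9. Kummer, M.; *The Strength of Noninclusions for Teams of Finite Learners (Extended Abstract)*, in Proc. COLT 1994, ACM Press (1994).
10. Kummer, M.; Stephan, F.; *On the Structure of Degrees of Inferability*, Journal of Computer and System Sciences 52, 214–238 (1996).
11. Martin, D. A.; *Classes of Recursively Enumerable Sets and Degrees of Unsolvability*, Zeitschrift für mathematische Logik und Grundlagen der Mathematik 12, 295–310 (1966).
12. Smith, C. H.; *The Power of Pluralism for Automatic Program Synthesis*, Journal of the ACM 29, 1144–1165 (1982).
13. Soare, R. I.; *Recursively Enumerable Sets and Degrees*, Springer-Verlag (1987).
14. Zilles, S.; *Merging Uniform Inductive Learners*, in Proc. COLT 2002, LNAI 2375, Springer-Verlag (2002).
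15. Zilles, S.; *Increasing the Power of Uniform Inductive Learners*, Journal of Computer and System Sciences 70, 510–538 (2005).
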